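\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ZFp}{\ensuremath{\mathrm{ZF}(p)}}
\newcommand{\ZFCp}{\ensuremath{\mathrm{ZFC}(p)}}
\newcommand{\ZFPo}{\ensuremath{\mathrm{ZFP}^{\circ}}}
\newcommand{\ZFPc}{\ensuremath{\mathrm{ZFP}^{\circ}(c)}}
\newcommand{\DC}{\ensuremath{\mathrm{DC}_{\mathsf{Ord}}}}
\newcommand{\AC}{\ensuremath{\mathrm{AC}}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\pow}{\mathcal{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Adm}{\mathbf{A}}
\newcommand{\beh}{\mathsf{beh}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\kn}{\mathsf{k}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\srt}[1]{\mathsf{#1}}

\title{Testing the Abstraction Barrier of ZFP against
  Every Representation of Ordered Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
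\institute{}

\begin{document}
\maketitle

\begin{abstract}
ZFP, due to Dunne, Wells and Kamareddine, is a variant of ZF whose ordered
pairs are primitive objects, meant to owe nothing to a representation by sets.
Yet its Foundation axiom forbids infinite descent through projections, which
some representations allow. We ask how badly this axiom can fail, and which
axioms describe ordered pairs independently of their representation.

We define in ZF an absolute ordered pair for which every system of equations
built from pairs, sets and parameters has a unique solution, provided that its
set equations alone are well founded. Greatest fixed points of guarded functors
such as $\pow(A\times X)$ are then final coalgebras, which Paulson's variant
pairs do not achieve. We then consider well-sorted sentences in which no
recursive product sort depends on the sort of all pure sets. ZFC proves such a
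sentence for an unspecified pairing operation exactly when it follows from ZFP
with Foundation restricted to membership and with a scheme of transfinite
dependent choices. We give a choice-free version and show that the restriction
on sorts cannot be dropped. In contrast, if ZFC is $\Sigma_1$-sound, the
sentences that it proves for every \emph{definable} representation form a
$\Pi^0_2$-complete set.
\end{abstract}

\section{Introduction}

\subsection{Background: Accidental Theorems and Primitive Ordered Pairs}

In ZF an ordered pair has to be represented by a set, usually Kuratowski's
$\pair ab=\{\{a\},\{a,b\}\}$. This choice brings with it `accidental theorems'
such as $\{a\}\in\pair ab$. To remove them, Dunne, Wells and
Kamareddine~\cite{dwk} introduced ZFP, in which a pair $(a,b)$ has two
projections and no members. They describe this as an abstraction barrier
between the user of pairs and their implementation.

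A barrier of this kind suggests a test. Consider statements that respect it,
in the sense that they never use one variable both as a set and as a pair. Such
a statement should be provable from the abstract axioms exactly when it holds
under every implementation.

\subsection{Representation Independence and the Case of Foundation}

ZFP does not pass this test. Its Foundation axiom, S6, excludes infinite
descent through members and projections together, a choice made in~\cite{dwk}
for compatibility with Kuratowski pairs. So ZFP proves that no stream satisfies
$s=(0,s)$, although such streams exist for the pairs of Quine~\cite{quine} and
Paulson~\cite{paulson95}.

One might expect much of S6 to survive. For example, ZFP refutes the existence
of a process $b=\{(0,b)\}$, and so does ZF for any pair whose rank is at least
that of its second projection. This includes the pairs of Kuratowski, Quine and
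Paulson. Conversely, all representations might share consequences that the
axioms for primitive pairs miss. Hence our question:
\begin{quote}
Which statements that respect the barrier hold under every representation of
ordered pairs, and how must ZFP be changed to prove exactly these?
\end{quote}

\subsection{A New Ordered Pair and an Exact Axiomatisation}

We first show that S6 can fail as badly as the well-foundedness of $\in$
allows. We define in ZF an ordered pair $[a,b]$ for which a system of equations
of the forms
\[
  x_i=a,\qquad x_i=\{x_j\mid j\in J\},\qquad x_i=[x_j,x_k]
\]
is solvable iff the equations of the second form have well-founded
dependencies. The solution is then unique (Theorem~\ref{thm:solve}). In
particular, there is exactly one process $b=\{[0,b]\}$ and exactly one function
$f=\{[f,f]\}$, although Foundation holds and the braces have their usual
meaning. The pair is absolute, and it can be made to agree with Kuratowski's up
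to any prescribed rank.

To answer the question, we use a many-sorted language with natural numbers,
power sets, products and recursive sorts, the last read as greatest fixed
points. We require that no recursive product sort depends on the sort of all
pure sets. Let \ZFPo{} be ZFP with Foundation for $\in$ only, and let \DC{} be
the scheme of dependent choices of every ordinal length. For sentences
$\varphi$ of this language, Theorem~\ref{thm:main} states that
\[
  \text{ZFC proves $\varphi$ for an unspecified pairing operation}
  \quad\text{iff}\quad \ZFPo+\DC\vdash\varphi .
\]
Adding S6 to the theory on the right gives exactly ZFP with Choice. In this
setting, therefore, S6 is the only leak in the barrier.

\subsection{Related Work}

Forti and Honsell~\cite{forti} and Aczel~\cite{aczel} solve circular equations
by replacing Foundation with Anti-Foundation. Aczel and Lunnon~\cite{lunnon}
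combine Anti-Foundation with structured non-sets. Later work on ZFP adds
further kinds of non-sets and models them by cumulative hierarchies~\cite{gst}.

The closest work to our first theorem is Paulson's~\cite{paulson95,paulson99}.
The idea of keeping Foundation and changing the ordered pair, so that greatest
fixed points become final coalgebras, is his. His construction also changes the
definition of function, and it does not cover power sets, even finite ones.
In~\cite{paulson95} he points out that $b=\{(0,b)\}$ has no solution for his
pair, and leaves open whether the approach can express nondeterminism. Our pair
handles power sets whenever the recursion also passes through a pair, and
functions remain sets of pairs. Scott and McCarty~\cite{scott} and
Brown~\cite{brown} redesign the ordered pair for other purposes.

Forster~\cite{forster07} discusses the independence of mathematics from its
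implementation in sets. The closest analogue that we know of our second theorem
is his study~\cite{forster03} of stratified formulas, permutation models, and
the axiom that every set has the size of a well-founded set. There the
membership relation varies, whereas we vary the ordered pair.

We use three known tools, with proofs in the forms that we need.
Lemma~\ref{lem:final} is a case of the final coalgebra theorem of Aczel and
Mendler~\cite{mendler}. Our absolute version uses minimal pointed graphs, as
in~\cite{adamek}, and names their nodes by the characteristic formulas of
infinitary modal logic~\cite{barwise}. Lemma~\ref{lem:full} adapts Rieger's
models of set theory~\cite{rieger}. Lemma~\ref{lem:force} adapts Felgner's
forcing for global choice~\cite{felgner}.

\subsection{Outline}

Section~\ref{sec:machinery} introduces the theories, the sorted language, and
graphs. Section~\ref{sec:pair} constructs the new ordered pair.
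Section~\ref{sec:axioms} proves the axiomatisation and examines its limits.
Section~\ref{sec:conclusion} concludes.

\section{Formal Machinery}\label{sec:machinery}

We write $f[X]$ for an image and $\TC(x)$ for the transitive closure under
$\in$. Classes are definable, possibly with parameters. Functions and tuples
used in our constructions are made from Kuratowski pairs, in every theory.
The axiom \AC{} says that every set can be well ordered. We use it only where
stated.

\subsection{The Theories}

The language of ZFP has binary predicates $\in$, $\pi_1$ and $\pi_2$, where
$a\mathrel{\pi_i}q$ says that $a$ is the $i$th projection of $q$. A \emph{pair}
is an object with a first projection, and every other object is a \emph{set}.
The axioms of~\cite{dwk} amount to the following.
\begin{itemize}
\item Sets, whose members may be any objects, satisfy Extensionality, Union,
  Power Set, Infinity and Replacement.
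\item Pairs have no members, and sets have no projections. A pair has exactly
  one projection of each kind. Any $a$ and $b$ are the first and second
  projections of exactly one pair $(a,b)$.
\item (S6) Every non-empty set $x$ has a member $a$ such that no member or
  projection of $a$ belongs to $x$.
\end{itemize}

\begin{definition}
\ZFPo{} is ZFP with the words `or projection' deleted from S6.
\end{definition}

In \ZFPo{} the pairs are urelements. Recursion on $\in$ is available as usual,
and pairs have rank $0$. A set $x$ is \emph{pure} if $\TC(x)$ contains no pair.
The pure sets satisfy ZF.

\begin{definition}
\begin{enumerate}
\item \ZFp{} is ZF with a binary function symbol $p$ and the axiom
  $p(a,b)=p(a',b')\to a=a'\wedge b=b'$. Replacement applies to formulas that
  mention $p$. \ZFCp{} is $\ZFp+\AC$.
\item \ZFPc{} is \ZFPo{} with a unary function symbol $c$ and an axiom saying
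  that $c$ is an injection of all objects into the pure sets. Replacement
  applies to formulas that mention $c$.
\item \DC{} is the following scheme, with parameters allowed. If
  $\forall s:\exists y:\varphi(s,y)$, then for every ordinal $\alpha$ there is
  a function $f$ on $\alpha$ such that
  $\varphi(f{\restriction}\beta,f(\beta))$ for all $\beta<\alpha$.
\end{enumerate}
\end{definition}

The theory \ZFp{} describes an unspecified representation. It is a version of
a design that~\cite{dwk} considers and sets aside. The scheme \DC{} implies
\AC: choose new members of a set for as long as possible, along its Hartogs
ordinal.

\subsection{Well-Sorted Sentences}

\begin{definition}
A \emph{signature} is a finite set of \emph{sorts}, each with one declaration
of the form $\sigma=\omega$, $\sigma=\pow(\tau)$ or $\sigma=\tau\times\rho$.
\emph{Well-sorted formulas} are built with connectives and sorted quantifiers
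from equalities $x^\sigma=y^\sigma$ and the following atoms:
\[
\begin{array}{l@{\qquad}l}
  x^\sigma\in y^\sigma & \text{if }\sigma=\omega,\\
  x^\tau\in y^\sigma & \text{if }\sigma=\pow(\tau),\\
  x^\tau\mathrel{\pi_1}y^\sigma,\quad x^\rho\mathrel{\pi_2}y^\sigma
    & \text{if }\sigma=\tau\times\rho.
\end{array}
\]
\end{definition}

We read these formulas in \ZFp, where products and projections refer to $p$,
and in \ZFPo, where they refer to primitive pairs. In either theory, a
\emph{typing} is a family of classes $X_\sigma$ such that
\[
  X_\sigma\subseteq\omega,\qquad X_\sigma\subseteq\pow(X_\tau),
  \qquad\text{or}\qquad X_\sigma\subseteq X_\tau\times X_\rho,
\]
according to the declaration of $\sigma$. Variables of sort $\sigma$ range over
the class $\sem\sigma$, the union of $X_\sigma$ over all typings that consist
of sets. This class may be empty. The classes $\sem\sigma$ with the relations
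above form the \emph{sorted structure}.

\begin{lemma}\label{lem:coind}
Every typing satisfies $X_\sigma\subseteq\sem\sigma$. The classes $\sem\sigma$
satisfy their declarations with equality.
\end{lemma}

\begin{proof}
Start from one element of $X_\sigma$ and repeatedly add the members or
projections that the declarations require. After $\omega$ steps, Replacement
gives a typing by sets that contains this element. For the second claim, the
classes $\sem\sigma$ form a typing. By monotonicity, so do the right sides of
their declarations, and the first claim gives the reverse inclusions. \qed
\end{proof}

A sort \emph{depends} on the sorts reached from it through one or more
declarations. It is \emph{recursive} if it depends on itself. It is \emph{pure}
if it and all sorts on which it depends are declared as power sets, as in
$\srt V=\pow(\srt V)$. By Lemma~\ref{lem:coind}, a pure sort denotes the
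universe $\V$ in \ZFp{} and the class of pure sets in \ZFPo.

\begin{definition}
A signature is \emph{separated} if no recursive product sort depends on a pure
sort.
\end{definition}

One separated signature may contain $\srt V$, any finitely many sorts built
from $\srt V$ without recursion, and any recursive declarations that avoid pure
sorts. With $\srt N=\omega$, the last include streams
$\srt S=\srt N\times\srt S$ and processes $\srt T=\pow(\srt Q)$,
$\srt Q=\srt N\times\srt T$.

\subsection{Graphs}

Here we work in ZF or \ZFp. A \emph{graph} is a set or class of nodes. Each
node $n$ has a \emph{label} $\ell(n)$, which is any set, and is of one of two
kinds. A \emph{set node} has a set of nodes as its \emph{members}. A \emph{pair
node} $n$ has a first node $n_1$ and a second node $n_2$. In both cases these
are the \emph{children} of the node. A node without children is a \emph{leaf}.
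Let $D(n)$ be the set of nodes reachable from $n$ through children, including
$n$.

A \emph{morphism} $f$ preserves kinds, labels, and first and second nodes, and
maps the members of $n$ onto the members of $f(n)$. Hence $f[D(n)]=D(f(n))$.
A graph is \emph{guarded} if the membership relation between its nodes is well
founded. A \emph{decoration} for a pairing operation $p$ is a map $d$ with
$d(n)=\{d(m)\mid m\text{ a member of }n\}$ at set nodes and
$d(n)=p(d(n_1),d(n_2))$ at pair nodes.

\begin{lemma}\label{lem:guard}
\begin{enumerate}
\item A graph is guarded iff every $D(n)$ is guarded.
\item If $D(m)$ is guarded for every child $m$ of $n$, then so is $D(n)$.
\item If $f$ is a morphism and $D(n)$ is guarded, then so is $D(f(n))$.
\end{enumerate}
The same statements hold for well-foundedness of the child relation.
\end{lemma}

\begin{proof}
A minimal element of $Y\cap D(m)$ is minimal in $Y$, which gives (1). It also
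gives (2), because a non-empty $Y\subseteq D(n)$ that meets no such $D(m)$ is
$\{n\}$, and then $n$ is not its own child. For (3), the image of a minimal
element of $D(n)\cap f^{-1}[Y]$ is minimal in $Y$. \qed
\end{proof}

\begin{lemma}\label{lem:final}
There is a class graph $\Z$ with the following properties.
\begin{enumerate}
\item Every graph has exactly one morphism $\beh$ into $\Z$.
\item For each label, kind, and choice of children in $\Z$ suitable for that
  kind, exactly one node of $\Z$ has these data.
\item For $z\in\Z$, the labels in $D(z)$ have smaller rank than $z$.
\item $\Z$ and its graph structure are absolute for transitive models of ZF.
\end{enumerate}
\end{lemma}

\begin{proof}
For a node $n$ of any graph, define by recursion on $\alpha$
\[
  t_\alpha(n)=\bigl\langle \text{kind of }n,\ \ell(n),\
     \langle u_\beta(n)\mid\beta<\alpha\rangle\bigr\rangle ,
\]
where $u_\beta(n)$ is $\{t_\beta(m)\mid m\text{ a member of }n\}$ for a set
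node and $\pair{t_\beta(n_1)}{t_\beta(n_2)}$ for a pair node. The value
$t_\alpha(m)$ determines $t_\beta(m)$ for $\beta\le\alpha$, so the kernels of
the maps $t_\alpha$ on the set $D(n)$ decrease. Take the least $\alpha$ for
which $t_\alpha$ and $t_{\alpha+1}$ have the same kernel on $D(n)$. Nodes of
$D(n)$ with equal $t_\alpha$ then have the same kind, label and $u_\alpha$.
So $t_\alpha[D(n)]$ carries a unique graph structure $Q$ that makes $t_\alpha$
a morphism. Put $\beh(n)=\pair Q{t_\alpha(n)}$.

A morphism $f$ preserves every $t_\beta$, by induction, and maps $D(n)$ onto
$D(f(n))$. Therefore
\begin{equation}\label{eq:beh}
  \beh(f(n))=\beh(n).
\end{equation}
Let $\Z$ consist of all $z=\pair Qr$ such that $r$ is a node of the set graph
$Q$ and $\beh(r)=z$. Give $z$ the kind and label of $r$, and as children the
images under $\beh$ of the children of $r$. Applying (\ref{eq:beh}) to
$t_\alpha\colon D(n)\to Q$ shows that $\beh$ always takes values in $\Z$ and is
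a morphism. Applying it to $\beh\colon Q\to\Z$ shows that $\beh(z)=z$ when $z$
is regarded as a node of $\Z$. So any morphism $f$ into $\Z$ satisfies
$f(n)=\beh(f(n))=\beh(n)$, which proves (1).

For (2), adjoin to $\Z$ a new node $n$ with the given data. The identity on
$\Z$ extends to a morphism sending $n$ to $z$ iff $z$ has those data. Now use
(1). For (3), the labels in $D(z)$ occur in $Q$, and so belong to $\TC(z)$.
For (4), the recursion defining $t_\alpha$ is absolute, and hence so are the
least $\alpha$ above and the value of $\beh$. \qed
\end{proof}

\section{An Ordered Pair that Solves All Guarded Equations}\label{sec:pair}

This section takes place in ZF. Fix an ordinal $\kappa\ge3$.

We represent a circular pair by a set that describes its own unfolding. The
difficulty is that such a description is itself a set. It can occur as a
parameter, and set equations can produce it by accident. We arrange that every
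set nevertheless has exactly one reading.

\subsection{Knots and Plain Sets}

Define $\tilde x=\{\{\tilde y\}\mid y\in x\}$ by recursion, and put
\[
  \kn(x)=\{2,\kappa,\tilde x\}.
\]
The map $x\mapsto\tilde x$ does not lower rank. It has the left inverse $r$
given by $r(w)=\{r(u)\mid u\in\bigcup w\}$. All members of a set $\tilde y$
are singletons, so $\tilde y$ is neither $2$ nor $\kappa$, and
$\kappa\notin\tilde y$. Thus $\kn$ is injective and $\kn(x)$ has exactly three
members. Each element of $\TC(\kn(x))$ is an ordinal at most $\kappa$, a set
$\tilde y$, or a set $\{\tilde y\}$. Consequently
\begin{equation}\label{eq:clean}
  \text{no element of $\TC(\kn(x))$ has $\kappa$ as a member.}
\end{equation}

\begin{definition}
We define three notions together.
\begin{enumerate}
\item A \emph{knot} is a set $\kn(z)$, where $z$ is an admissible pair node of
  $\Z$.
\item A set $v$ is \emph{plain} if no element of $\TC(\{v\})$ is a knot.
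\item A node $n$ is \emph{admissible} if $D(n)$ is guarded, every leaf in
  $D(n)$ has a plain label, and every other node in $D(n)$ has label $0$ and a
  child that is not a leaf.
\end{enumerate}
\end{definition}

This is a recursion on rank: by Lemma~\ref{lem:final}(3), whether $\kn(z)$ is a
knot depends only on which sets of smaller rank are plain.

By (\ref{eq:clean}), all members of a knot are plain. So every set belongs to
exactly one of three classes: the plain sets, the knots, and the sets with a
non-plain member. Sets of rank at most $\kappa$ are plain. A Kuratowski pair of
plain sets is plain, because knots have three members.

Morphisms preserve admissibility, by Lemma~\ref{lem:guard}(3). Let $\Adm$ be
the class of admissible nodes of $\Z$. It is closed under children and is
guarded, so we may define by recursion on its membership relation
\[
  \val(z)=
  \begin{cases}
    \ell(z) & \text{if $z$ is a leaf,}\\
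    \kn(z) & \text{if $z$ is a pair node,}\\
    \{\val(m)\mid m\text{ a member of }z\} & \text{otherwise.}
  \end{cases}
\]

\begin{lemma}\label{lem:val}
The map $\val\colon\Adm\to\V$ is a bijection. It sends leaves to plain sets,
pair nodes to knots, and the other nodes to sets with a non-plain member.
\end{lemma}

\begin{proof}
The second claim follows by induction, since a set node of $\Adm$ that is not a
leaf has a member that is not a leaf. So we can treat the three classes
separately. By Lemma~\ref{lem:final}(2), each plain set labels exactly one
leaf. Each knot comes from exactly one pair node, as $\kn$ is injective. Two of
the remaining nodes with the same value have the same members, by induction,
and both have label $0$. They are equal by Lemma~\ref{lem:final}(2).

Finally, let $v$ have a non-plain member. By $\in$-induction, every member of
$v$ is a value of $\val$. Take the set node of $\Z$ with label $0$ and members
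$\val^{-1}[v]$. One of these members is not a leaf, so the node is admissible
by Lemma~\ref{lem:guard}(2). Its value is $v$. \qed
\end{proof}

\begin{definition}\label{def:pair}
If $a$ and $b$ are both plain, let $[a,b]=\pair ab$. Otherwise let
$[a,b]=\kn(z)$, where $z$ is the pair node of $\Z$ with label $0$, first node
$\val^{-1}(a)$, and second node $\val^{-1}(b)$.
\end{definition}

In the second case $z$ is admissible, so $[a,b]$ is a knot. In the first case
$[a,b]$ is plain. Each case is injective, and therefore $[a,b]$ determines $a$
and $b$.

\subsection{Solving Equations}

\begin{lemma}\label{lem:decorate}
Every guarded set graph $G$ has exactly one decoration for $[\cdot,\cdot]$.
\end{lemma}

\begin{proof}
Let $G_0$ consist of the nodes $n$ for which the whole child relation is well
founded on $D(n)$. By recursion, $G_0$ has a unique decoration $d_0$. Let
$G_1=G\setminus G_0$. By Lemma~\ref{lem:guard}(2), every node of $G_1$ has a
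child in $G_1$.

Form a graph $H$ on the disjoint union of $G_1$ and $\Adm$. Give the nodes of
$G_1$ the label $0$, and replace each of their children $m\in G_0$ by
$\val^{-1}(d_0(m))$. The graph $H$ is guarded, because $G$ and $\Adm$ are
guarded and no node of $\Adm$ has a child in $G_1$. No node of $G_1$ is a leaf,
so all nodes of $H$ are admissible. Thus $\beh$ maps $H$ into $\Adm$, and it is
the identity on $\Adm$.

\emph{Existence.} Extend $d_0$ by $d(n)=\val(\beh(n))$ for $n\in G_1$. The
children of $\beh(n)$ are then the nodes $\val^{-1}(d(m))$, for the children
$m$ of $n$ in $G$, and at least one of them is not a leaf. The decoration
equation at $n$ follows from the third clause for $\val$ if $n$ is a set node,
and from the second case of Definition~\ref{def:pair} if $n$ is a pair node.

\emph{Uniqueness.} Let $d$ be any decoration. It extends $d_0$. We claim that
$d(n)$ is non-plain for all $n\in G_1$. Otherwise choose $n\in G_1$ with $d(n)$
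plain and of least rank, and let $m\in G_1$ be a child of $n$. If $n$ is a set
node, then $d(m)\in d(n)$. If $n$ is a pair node, then $d(n)$ is not a knot, so
it is a Kuratowski pair with $d(m)$ as a projection. In both cases
$d(m)\in\TC(d(n))$. So $d(m)$ is plain and has smaller rank, a contradiction.

Hence every $n\in G_1$ has a child with a non-plain value. If $n$ is a set
node, Lemma~\ref{lem:val} shows that $\val^{-1}(d(n))$ is the set node with
label $0$ and members $\val^{-1}[d(n)]$. If $n$ is a pair node,
Definition~\ref{def:pair} shows that $\val^{-1}(d(n))$ is the pair node with
label $0$ and children $\val^{-1}(d(n_1))$ and $\val^{-1}(d(n_2))$. So
$\val^{-1}\circ d$ on $G_1$, together with the identity on $\Adm$, is a
morphism $H\to\Z$. It must be $\beh$, and this determines $d$. \qed
\end{proof}

A \emph{system} has a set of variables $x_i$, with one equation for each:
$x_i=a_i$ for a parameter $a_i$, or $x_i=\{x_j\mid j\in J_i\}$, or
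$x_i=[x_j,x_k]$. It is \emph{guarded} if the relation $j\in J_i$ given by its
set equations is well founded.

\begin{theorem}[ZF]\label{thm:solve}
For each ordinal $\kappa\ge3$, the operation $[\cdot,\cdot]$ is an ordered pair
with the following properties.
\begin{enumerate}
\item A system has a solution iff it is guarded, and the solution is unique.
\item $[a,b]=\pair ab$ whenever $a$ and $b$ have rank at most $\kappa$.
\item The operation is absolute for transitive models of ZF containing
  $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
A solution maps the relation $j\in J_i$ into $\in$, so a solvable system is
guarded. Conversely, regard the variables of a guarded system as nodes. For an
equation $x_i=a_i$, make $x_i$ the top node of a fresh copy of the membership
graph of $\TC(\{a_i\})$. The resulting graph is guarded, and its decorations
correspond bijectively to the solutions. So (1) follows from
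Lemma~\ref{lem:decorate}. Part (2) holds because such $a$ and $b$ are plain.

For (3), let $M$ be such a model. If $\kn(z)\in M$, then $z\in M$, using the
absolute left inverse $r$. Well-foundedness and $\Z$ are absolute. By induction
on rank, so are knots, plain sets and admissibility, and hence so is $\val$.
Lemma~\ref{lem:val} holds in $M$, so $\val^{-1}$ is absolute too. Therefore
Definition~\ref{def:pair} gives the same result in $M$ and in $\V$. \qed
\end{proof}

Taking $\kappa=\omega+\omega$, for example, gives a definition without
parameters.

\subsection{Final Coalgebras}

In this subsection, products, sums and function spaces have their usual
definitions, with $[\cdot,\cdot]$ as the ordered pair. Consider the functors
\[
  F ::= X\mid A\mid\pow(F)\mid\pow_{\mathrm{fin}}(F)
        \mid F\times F\mid F+F\mid A\to F ,
\]
where $A$ is any set, with their usual action on maps. Call $F$ \emph{guarded}
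if every occurrence of $X$ is inside a product, sum or function space. As in
Lemma~\ref{lem:coind}, the class $\nu F=\bigcup\{X\mid X\subseteq F(X)\}$ is
the greatest fixed point of $F$.

\begin{corollary}\label{cor:final}
If $F$ is guarded, then $\nu F$ with the identity map is a final coalgebra. That
is, for every set $I$ and $e\colon I\to F(I)$, exactly one
$f\colon I\to\nu F$ satisfies $f=F(f)\circ e$.
\end{corollary}

\begin{proof}
By induction on an arbitrary $F$, assign to each $u\in F(I)$ a term $\theta_u$.
Use the variable $x_u$ for $X$, the parameter $u$ for $A$, and
$\{\theta_w\mid w\in u\}$ for either power set. Use $[\theta_a,\theta_b]$ for
$u=[a,b]$ in a product, $[i,\theta_a]$ for $u=[i,a]$ in a sum, and
$\{[a,\theta_w]\mid[a,w]\in u\}$ for a function. Under an assignment
$x_i\mapsto f(i)$, the value of $\theta_u$ is $F(f)(u)$.

Now let $F$ be guarded. Turn the equations $x_i=\theta_{e(i)}$ into a system by
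naming the occurrences of their subterms. Call an occurrence \emph{outer} if it
is not inside a pair. The original variables name outer occurrences, but occur
only inside pairs. So the members of an outer occurrence are outer proper
subterms, and the members of any other occurrence are proper subterms or outer
occurrences. Hence the system is guarded. Theorem~\ref{thm:solve} gives a
unique $f\colon I\to\V$ with $f=F(f)\circ e$. As $f[I]\subseteq F(f[I])$, its
range lies in $\nu F$. \qed
\end{proof}

This covers the functors $\pow(A\times X)$ and
$\pow_{\mathrm{fin}}(A\times X)$ for nondeterministic processes. No choice of
pair can cover the unguarded functor $\pow(X)$, since $x=\{x\}$ has no
solution.

\section{Axioms for Every Representation}\label{sec:axioms}

We now pass in both directions between representations and primitive pairs,
preserving the sorted structure.

\subsection{From a Representation to Primitive Pairs}

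Work in ZF or \ZFp. Call a class $\U\subseteq\Z$ \emph{full} if it is guarded
and closed under children, every subset of $\U$ is the set of members of
exactly one set node of $\U$, and any two nodes of $\U$ are the first and
second nodes of exactly one pair node of $\U$. Define $v^*$ by $\in$-recursion
as the set node of $\U$ with members $\{w^*\mid w\in v\}$.

\begin{lemma}\label{lem:full}
A full class $\U$, with its three child relations and $c(z)=z^*$, satisfies
\ZFPc. It satisfies \AC{} if $\V$ does. The map $v\mapsto v^*$ is an
isomorphism from $\V$ onto the pure sets of $\U$.
\end{lemma}

\begin{proof}
Extensionality and the axioms for pairs follow directly from fullness.
Foundation for $\in$ is guardedness. In each instance of Union, Power Set and
Replacement, the required members form a set of nodes, and fullness supplies a
node with these members. The node $\omega^*$ witnesses Infinity. The map
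$v\mapsto v^*$ is injective by $\in$-induction, and it is onto the pure sets by
induction on membership in $\U$. So $c$ is as required. Finally, fullness turns
a well-ordering of the members of a node into a well-ordering inside $\U$.
\qed
\end{proof}

\begin{lemma}\label{lem:sound}
\ZFp{} defines a full class $\U$ whose sorted structure is isomorphic to that
of $(\V,\in,p)$, for every signature.
\end{lemma}

\begin{proof}
Let $\U$ consist of the $z\in\Z$ such that $D(z)$ is guarded and the labelling
$\ell$ is a decoration of $D(z)$ for $p$. The kind and children of such a node
determine its label. So $\U$ is full, by Lemmas~\ref{lem:guard}
and~\ref{lem:final}(2). Also $\ell(v^*)=v$. Write $\sem\sigma^p$ and
$\sem\sigma^\U$ for the two readings of a sort.

Let $H$ be the graph with nodes $\pair\sigma v$, for $v\in\sem\sigma^p$,
labelled by $v$. If $\sigma=\tau\times\rho$ and $v=p(a,b)$, this is a pair node
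with children $\pair\tau a$ and $\pair\rho b$. If $\sigma=\pow(\tau)$, it is a
set node with members $\pair\tau w$ for $w\in v$. If $\sigma=\omega$, it is a
set node with members $\pair\sigma w$ for $w\in v$.

The graph $H$ is guarded and its labels form a decoration. So
$j_\sigma(v)=\beh(\pair\sigma v)$ belongs to $\U$. It has label $v$, so
$j_\sigma$ is injective. For $\sigma=\omega$ we have $j_\sigma(v)=v^*$, by
induction. The ranges of the maps $j_\sigma$ therefore form a typing in $\U$,
and $j_\sigma$ maps into $\sem\sigma^\U$.

For surjectivity, build a graph $K$ in the same way from the sorted structure
of $\U$, giving $\pair\sigma z$ the label $\ell(z)$. The classes
$\ell[\sem\sigma^\U]$ form a typing for $p$. Hence
$\pair\sigma z\mapsto\pair\sigma{\ell(z)}$ is a morphism $K\to H$. Its
composite with $\beh$ is a morphism $K\to\Z$, and so is
$\pair\sigma z\mapsto z$. By uniqueness, $z=j_\sigma(\ell(z))$.

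The bijections $j_\sigma$ come from a morphism, so they preserve and reflect
the atomic relations. \qed
\end{proof}

\subsection{From Primitive Pairs to a Representation}

Work in \ZFPc. Let $\V$ be the class of pure sets, and let
$\lambda=\omega+\omega$.

\begin{lemma}\label{lem:hotel}
There is a definable bijection $h$ from the class of all objects onto $\V$ such
that $h(x)=h[x]$ for every set $x$ of rank below $\lambda$.
\end{lemma}

\begin{proof}
Let $S$ be the class of objects of rank below $\lambda$. It contains all pairs.
On $S$, define $h(q)=\{\lambda,\{c(q)\}\}$ for pairs and $h(x)=h[x]$ for sets.

The image of a pair is not an ordinal. By induction, if $h(x)$ is an ordinal
then $x=h(x)$. Hence $\lambda\notin h[S]$. So the image of a set never has
$\lambda$ as a member, whereas the image of a pair always does. As $h$ is
injective on pairs, induction shows that it is injective on $S$.

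The map $x\mapsto\{\lambda,\lambda+1,\{c(x)\}\}$ injects the complement of $S$
into $\V\setminus h[S]$, since its values have three members and contain
$\lambda$. The identity is an injection in the other direction, because $h$
fixes the pure sets in $S$. The Schr\"oder--Bernstein construction only
quantifies over finite chains of the two injections, so it gives a definable
bijection between these classes. Use it to extend $h$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
Define $p$ on $\V$ by $p(h(a),h(b))=h((a,b))$. Then $(\V,\in,p)$ satisfies
\ZFp, and it satisfies \AC{} if the whole universe does. For every separated
signature, its sorted structure is isomorphic to that given by the primitive
pairs.
\end{lemma}

\begin{proof}
The operation $p$ is definable, total and injective, and a well-ordering of a
pure set is pure. This gives the first claim. Write $\sem\sigma$ for the
reading with primitive pairs and $\sem\sigma^p$ for the other. We define
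isomorphisms $j_\sigma$ for three groups of sorts.

\emph{Pure sorts.} Both readings are $\V$, and $j_\sigma$ is the identity.

\emph{Sorts that depend on no pure sort.} These form a signature of their own.
Put $k_\sigma=0$ if $\sigma$ is declared as $\omega$ or as a product, and
$k_\sigma=k_\tau+1$ if $\sigma=\pow(\tau)$. This terminates because $\sigma$ is
not pure. Elements of $\sem\sigma$ have rank below $\omega+k_\sigma$. So $h$
acts memberwise on those that are sets, and it fixes the natural numbers. The
classes $h[\sem\sigma]$ thus form a typing for $p$, and
$h[\sem\sigma]\subseteq\sem\sigma^p$.

For the converse, put $Y_\sigma=h^{-1}[\sem\sigma^p]$. We show by induction on
$k_\sigma$ that $Y_\sigma$ satisfies the inclusion required of a typing, and
that its elements have rank below $\omega+k_\sigma$. For $\omega$ this is
clear. For a product it follows from
$h^{-1}(p(a,b))=(h^{-1}(a),h^{-1}(b))$. Let $\sigma=\pow(\tau)$ and
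$v\in\sem\sigma^p$. Then $x=h^{-1}[v]$ is a subset of $Y_\tau$, so it has rank
at most $\omega+k_\tau$. Hence $h(x)=h[x]=v$, and $h^{-1}(v)=x$ is as required.

By Lemma~\ref{lem:coind}, $Y_\sigma\subseteq\sem\sigma$. So $h$ restricts to a
bijection $j_\sigma\colon\sem\sigma\to\sem\sigma^p$, and these bijections
preserve and reflect the atomic relations.

\emph{The remaining sorts.} None of these is recursive. Indeed, a cycle of
declarations through a sort that is not pure contains a product. That product
would be recursive and would depend on a pure sort, contrary to separation.
So we can continue by induction on dependence, with $j_\sigma(x)=j_\tau[x]$ for
$\sigma=\pow(\tau)$ and $j_\sigma((a,b))=p(j_\tau(a),j_\rho(b))$ for
$\sigma=\tau\times\rho$. The declarations hold with equality, so these maps are
bijections that preserve and reflect the atomic relations. \qed
\end{proof}

\subsection{The Axiomatisation}

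With Choice, the symbol $c$ can be eliminated.

\begin{lemma}\label{lem:force}
$\ZFPc+\AC$ is a conservative extension of $\ZFPo+\DC$.
\end{lemma}

\begin{proof}
We first derive \DC. Suppose $\forall s:\exists y:\varphi(s,y)$. Let $W(s)$
consist of the witnesses $y$ for which $c(y)$ has least rank. It is a non-empty
set, because $c$ is injective. For $\beta<\alpha$, let $X_\beta$ be the union of
$W(s)$ over all functions $s\colon\beta\to\bigcup_{\gamma<\beta}X_\gamma$.
Well-order $\bigcup_{\beta<\alpha}X_\beta$, and let $f(\beta)$ be the least
element of $W(f{\restriction}\beta)\subseteq X_\beta$.

For conservativity, it suffices to expand any countable model $M$ of
$\ZFPo+\DC$ to a model of \ZFPc. A \emph{condition} is an injective function in
$M$ from a set of objects into the ordinals. Treat $c$ as a binary relation,
and define forcing as follows.
\begin{itemize}
\item $f$ forces an atom without $c$ iff the atom is true in $M$.
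\item $f$ forces $c(x)=y$ iff $\pair xy\in f$.
\item $f$ forces $\psi\wedge\chi$ iff it forces both conjuncts.
\item $f$ forces $\exists x:\psi$ iff it forces some instance of $\psi$.
\item $f$ forces $\neg\psi$ iff no extension of $f$ forces $\psi$.
\end{itemize}
For each formula, this relation is definable in $M$ and persists under
extension. The conditions that \emph{decide} $\psi$, by forcing $\psi$ or
$\neg\psi$, are dense. Choose conditions $f_0\subseteq f_1\subseteq\cdots$ that
meet each of the countably many definable dense classes. Their union $c$ is an
injection of $M$ into its ordinals. By induction on formulas, $(M,c)$ satisfies
$\psi$ iff some $f_n$ forces $\psi$.

It remains to check Replacement. Suppose $(M,c)$ satisfies
$\forall x\in a:\exists!y:\psi(x,y)$. The conditions that decide
$\exists y:\psi(x,y)$ for all $x\in a$ are dense. To see this, work in $M$ and
enumerate $a$ by an ordinal. Starting from any condition, use \DC{} to build an
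increasing sequence that decides these statements in turn, and take its union.

So some $f_n$ decides them all, necessarily positively. For each $x\in a$ it
forces $\psi(x,y)$ for some $y$, and this $y$ must be the unique witness in
$(M,c)$. Replacement in $M$, for the formula `$f_n$ forces $\psi(x,y)$', gives
the required set. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varphi$ be a well-sorted sentence over a separated signature.
\begin{enumerate}
\item $\ZFp\vdash\varphi$ iff $\ZFPc\vdash\varphi$.
\item $\ZFCp\vdash\varphi$ iff $\ZFPo+\DC\vdash\varphi$.
\end{enumerate}
The implications from right to left hold for all signatures. Moreover,
$\mathrm{ZFP}+\AC$ is equivalent to $\ZFPo+\DC+\mathrm{S6}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:full} and~\ref{lem:sound}, a model of $\ZFp+\neg\varphi$
yields a model of $\ZFPc+\neg\varphi$, for any signature.
Lemma~\ref{lem:complete} gives the converse for separated signatures. This
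proves (1). Both constructions preserve \AC, so (2) follows by
Lemma~\ref{lem:force}.

For the last claim, S6 permits recursion on members and projections together.
So ZFP defines an injection into the pure sets by $c(x)=\pair0{c[x]}$ and
$c((a,b))=\pair1{\pair{c(a)}{c(b)}}$, which is the tagging used in~\cite{dwk}.
By Lemma~\ref{lem:force}, $\mathrm{ZFP}+\AC$ proves \DC. Conversely, \DC{}
implies \AC. \qed
\end{proof}

\subsection{Discussion}

\subsubsection{The Need for Separation.}

Without separation, a well-sorted sentence can detect that represented pairs
are sets.

\begin{proposition}\label{prop:sep}
Declare $\srt V=\pow(\srt V)$, $\srt S=\srt V\times\srt S$ and
$\srt X=\srt X\times\srt X$. The sentence `if $\srt X$ is non-empty then so is
$\srt S$' is provable in \ZFp. If ZFC is consistent, it is not provable in
$\ZFPc+\AC$.
\end{proposition}

\begin{proof}
In \ZFp{} we have $\sem{\srt X}\subseteq\V\times\sem{\srt X}$, so
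$\sem{\srt X}\subseteq\sem{\srt S}$ by Lemma~\ref{lem:coind}.

Now work in ZFC. Let $\Omega\in\Z$ be the image of the graph with a single pair
node labelled $0$, so that both children of $\Omega$ are $\Omega$. Let $\U$
consist of the $z\in\Z$ such that all labels in $D(z)$ are $0$ and the child
relation is well founded on $D(z)\setminus\{\Omega\}$. This class is guarded,
since $\Omega$ has no members. It is full by Lemma~\ref{lem:final}(2) and the
argument for Lemma~\ref{lem:guard}(2). So it satisfies $\ZFPc+\AC$.

In $\U$ we have $\Omega\in\sem{\srt X}$. Starting from an element of
$\sem{\srt S}$, repeated second projections stay in $\sem{\srt S}$ and must
reach $\Omega$. But the first projection of $\Omega$ is not a pure set. So
$\sem{\srt S}$ is empty. \qed
\end{proof}

\subsubsection{Definable Representations.}

The theory \ZFCp{} allows representations that no formula defines. We show
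that this is essential. A \emph{definable representation} is a formula $\delta$
of ZF, without parameters, that provably in ZFC defines an injective binary
operation on $\V$. Let $\varphi^\delta$ be the reading of $\varphi$ with this
operation as $p$.

\begin{proposition}\label{prop:definable}
Suppose that ZFC proves no false $\Sigma^0_1$ sentence. For some separated
signature, the set of well-sorted $\varphi$ such that
$\mathrm{ZFC}\vdash\varphi^\delta$ for every definable representation $\delta$
is $\Pi^0_2$-complete. In particular, it is not computably enumerable.
\end{proposition}

\begin{proof}
The set is $\Pi^0_2$ by its definition. Use the separated signature
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
  \srt V=\pow(\srt V), & \srt T=\pow(\srt Q), & \srt Q=\srt T\times\srt T,\\
  \srt S=\srt T\times\srt S, & \srt E=\srt V\times\srt T, & \srt R=\pow(\srt E).
\end{array}
\]
The recursion $\check v=\{p(\check u,\check u)\mid u\in v\}$ injects $\V$ into
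$\sem{\srt T}$. The relation $t=\check v$ has a well-sorted definition: some
function of sort $\srt R$ with transitive domain satisfies this recursion and
sends $v$ to $t$. So the class
\[
  C=\{v\mid\exists s:s=p(\check v,s)\}
\]
has a well-sorted definition too, since any such $s$ belongs to $\sem{\srt S}$.

Every class $B$ defined without parameters is, provably, $C$ for some $\delta$.
To see this, compute $\check v$ with Kuratowski pairs, and take $\kn$ from
Section~\ref{sec:pair} with $\kappa=3$. Put $p(\check v,\kn(v))=\kn(v)$ for
$v\in B$, and $p(a,b)=\pair ab$ for all other arguments. This is injective, as
$\kn(v)$ has three members and determines $v$. The member $2$ of $\kn(v)$ is
not a Kuratowski pair, so $\kn(v)$ is never a set $\check u$. Hence $\check v$
is unchanged when computed with $p$. Since $s=\pair{\check v}s$ is impossible,
$C=B$.

The rest is a standard use of Tarski's theorem. Let $\mathsf{Sat}(C,n)$ say
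that $C$ satisfies Tarski's satisfaction clauses for all $\in$-formulas of
length at most $n$. For a program $e$, let $\varphi_e$ be the well-sorted
sentence
\[
  \forall n\in\omega:\ \mathsf{Sat}(C,n)\to\text{$e$ halts on input $n$},
\]
with the arithmetic carried out in the sort $\srt V$.

Suppose that $e$ halts on all inputs, and fix $\delta$. Then $C$ is defined by
an $\in$-formula. Applying the clauses to a liar sentence for $C$, of length
$k$ say, ZFC proves that $\mathsf{Sat}(C,n)$ implies $n<k$. It also verifies
the $k$ relevant computations. So it proves $\varphi_e^\delta$.

Conversely, suppose that ZFC proves every $\varphi_e^\delta$. For each $n$
there is a definable class $B$ for which ZFC proves $\mathsf{Sat}(B,n)$. The
corresponding $\delta$ gives a proof that $e$ halts on $n$, and by assumption
it does. We have reduced the $\Pi^0_2$-complete set of total programs to our
set. \qed
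\end{proof}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of Contributions}

\subsubsection{Solving Circular Equations under Foundation.}

One absolute definition of the ordered pair gives every guarded system a unique
solution in ZF, and no pair can solve any other system. This extends the
treatment of final coalgebras as greatest fixed points to guarded functors with
power sets.

\subsubsection{Axiomatising Representation Independence.}

Over separated signatures, the well-sorted theorems of ZFC with an unspecified
pair are those of $\ZFPo+\DC$. Thus ZFP with Choice consists of axioms that
capture these theorems exactly, together with the single further axiom S6.
Propositions~\ref{prop:sep} and~\ref{prop:definable} show, under their stated
assumptions on ZFC, that the equivalence fails for arbitrary signatures and for
definable representations alone.

\subsection{Future Work}

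\subsubsection{Removing the Auxiliary Symbol.}

Without Choice, our axiomatisation uses the injection $c$. We do not know a
natural scheme in the language of ZFP that replaces it.

\subsubsection{Mechanisation.}

Our proofs have not been machine-checked. A formalisation of
Section~\ref{sec:pair} would allow coinductive datatypes with guarded power
sets to be defined as greatest fixed points in Isabelle/ZF, with no new axioms.

\end{document}
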